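# DENSITY ESTIMATION IN THE $L^\infty$ NORM FOR DEPENDENT DATA: EXACT MINIMAX CONSTANTS UNDER α-, β- AND ρ-MIXING

Claude

*Autonomous unpublished manuscript*

The minimax $L^\infty$ risk for a smooth density on $R^d$, and for its derivatives, is determined up to a factor $1+o(1)$ for polynomially mixing sequences with bounded joint densities. Above a sharp threshold on the mixing exponent, β-mixing sequences have the same rate and the same constant as iid sequences. Above the same threshold α-mixing sequences have the iid rate, but their constant can be strictly larger. It is computed explicitly, and it is also the exact constant under ρ-mixing of any polynomial order. An application to the Gibbs sampler is given.

*Key words and phrases.* Density estimation, exact constant, Gibbs sampler, maximal correlation, minimax risk, mixing, uniform convergence.

## 1. Introduction

This paper asks how much accuracy is lost, in the $L^\infty$ norm, when a density is estimated from mixing rather than independent observations. For iid data and smoothness $p$ on $R^d$, the optimal rate for a derivative of order $m$ is $(n^{-1}\log n)^{(p-m)/(2p+d)}$ [Khas'minskii (1978), Stone (1983)]. The constant in front of the rate was found by Korostelev (1993) for regression, by Donoho (1994) for white noise, and by Korostelev and Nussbaum (1999) for univariate densities.

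Yu (1993) gave conditions on $r$ for the iid rate to persist when $\beta(k)=O(k^{-r})$, and asked whether it also persists under α-mixing. Uniform rates under α-mixing, with restrictions on the bivariate densities, were later obtained by Liebscher (1996), Bosq (1998) and Hansen (2008), among others. They need fast decay; Hansen's conditions, for example, imply $r>d+1$. Neumann (1998) coupled the kernel estimator with its iid counterpart under geometric β-mixing. Johannes and Subba Rao (2007) bounded the pointwise risk for slow mixing, and Deb and Mukherjee (2024) showed that iid rates can survive nonsummable coefficients in other nonparametric problems. Recent work on α-mixing includes median-of-means kernel estimators [Lovas and Tukora (2026)] and maximal inequalities for geometric decay [Dedecker, Kroll, Merlevède and Wendler (2026)]. We know of no earlier determination of the minimax constant over a polynomially mixing class.

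Here we find this constant, and it depends on the type of mixing. Suppose for the moment that the bivariate densities are bounded, and put

$$\kappa=\frac{r(2p+d)}{d},\qquad \Gamma=\max_{k=0,1,2,\dots}2^k(1-k\kappa).\tag{1.1}$$

If $r>2\min(1,p/d)$, then $n$ β-mixing observations are asymptotically worth $n$ independent ones, whereas $n$ α-mixing observations are worth exactly $n/\Gamma$. If $r<2\min(1,p/d)$, no estimator attains even the iid rate. Under ρ-mixing the value $n/\Gamma$ is correct for every $r>0$. Note that $\Gamma>1$ precisely when $r<d/(4p+2d)$. Thus Yu's question has a positive answer for rates and a negative one for constants. We also find the threshold when joint densities up to any given order are bounded. The results hold on all of $R^d$, with no relation imposed between $p$ and $d$.

Our estimator combines kernel averages over long blocks by means of the influence function of Catoni (2012). A union bound over space is too weak under slow α-mixing. We instead follow the *set* of points at which the estimator errs, and show that it shrinks by a factor of order α each time the evidence required is doubled. The tool is the Hilbert space covariance inequality of Dehling and Philipp (1982). For the lower bound we use Korostelev's array of bumps with random signs, but let the height of each bump be halved a random number of times by a hidden Markov chain. The chains are combined through the theorem of Csáki and Fischer (1963), a standard device in mixing counterexamples [cf. Bradley (2005)].

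Some assumption on joint densities is unavoidable. Yu (1993) makes none, and the uniform claim of the iid rate made there needs this correction; see Remark 2.

Section 2 defines the classes and the iid constant. Section 3 contains the main result (Theorem 3.5) and the sharpness of the threshold (Theorem 3.6). Section 4 treats the Gibbs sampler, and three proofs are placed in the Appendix. We consider neither adaptation nor the case in which $r$ equals the threshold. Positive constants $c$ and $C$ may differ between occurrences, and do not depend on $n$ or on the member of the class.

## 2. Preliminaries

This section fixes the classes of sequences and collects the tools needed later.

Let $p>0$, let $\ell$ be the largest integer less than $p$, and write

$$[g]_p=\max_{|\nu|=\ell}\ \sup_{x\ne y}\frac{|D^\nu g(x)-D^\nu g(y)|}{|x-y|^{p-\ell}} .$$

Let $W$ be the set of densities $f$ on $R^d$ with $f\le M$ and $[f]_p\le\Lambda$. For the lower bounds we assume that some $f_*\in W$ equals $M$ on a cube. By scaling, this holds whenever $\Lambda\ge C(p,d)M^{1+p/d}$. We estimate $D^mf$, where $D^m$ is a fixed partial derivative of order $0\le m\le\ell$. The supremum norm on $R^d$ is denoted by $\|\cdot\|$.

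For a strictly stationary sequence $\mathbf X=(X_t)_{t\in Z}$, let $\mathscr A=\sigma(X_t:t\le0)$ and $\mathscr B=\sigma(X_t:t\ge k)$. Then

$$\alpha(k)=\sup_{A\in\mathscr A,\,B\in\mathscr B}|P(A\cap B)-P(A)P(B)|,\qquad \beta(k)=E\sup_{B\in\mathscr B}|P(B|\mathscr A)-P(B)|,$$

and $\rho(k)=\rho(\mathscr A,\mathscr B)$ is the supremum of the correlations between variables in $L^2(\mathscr A)$ and $L^2(\mathscr B)$. Both $\beta(k)$ and $\rho(k)$ dominate $\alpha(k)$.

*Joint density condition of order $s$.* For $1\le j\le s$ and $t_1<\dots<t_j$, the vector $(X_{t_1},\dots,X_{t_j})$ has a density bounded by $M_1^j$. Here $s\ge1$ is an integer and $M_1\ge M$ is fixed.

Fix $A_0>0$. Let $W_\alpha(r,s)$ consist of the stationary sequences that have marginal density $f\in W$, satisfy this condition, and have $\alpha(k)\le A_0k^{-r}$ for all $k\ge1$. Define $W_\beta(r,s)$ and $W_\rho(r,s)$ likewise. Both are subsets of $W_\alpha(r,s)$, and both contain the iid sequences with $f\in W$. The threshold $r_s$ is given by

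$$\frac1{r_s}=\max\Big\{1-\frac1s,\ 1-\frac2s+\Big(1-\frac1s\Big)\frac dp\Big\}.\tag{2.1}$$

Thus $r_1=\infty$, $r_2=2\min(1,p/d)$, and $r_s$ decreases to $p/(p+d)$.

To describe the constant, set $N=n^{d/(2p+d)}$, so that $N^\kappa=n^r$, and

$$a_0=\sup\{D^mg(0):[g]_p\le1,\ \|g\|_2\le1\},$$

$$h_n(\gamma)=\Big(\frac{2\gamma M\log N}{\Lambda^2n}\Big)^{1/(2p+d)},\qquad e_n(\gamma)=a_0\Lambda\,h_n(\gamma)^{p-m}.\tag{2.2}$$

For example, if $p\le1$ and $m=0$, the extremal function is $(a_0-|x|^p)_+$ and $a_0=\{\int(1-|x|^p)_+^2dx\}^{-p/(2p+d)}$. The iid minimax risk is asymptotic to $e_n(1)$; our proofs include this case. The next lemma is a form of the optimal recovery duality of Donoho (1994). It is proved in the Appendix.

**LEMMA 2.1.** *We have $0<a_0<\infty$, and for each $\varepsilon>0$ the following hold.*

(i) *There are a bounded, compactly supported $K\neq0$ and a number $c_K\ge0$ with $c_K+\|K\|_2\le a_0+\varepsilon$, such that $|D^mg(0)-\int Kg|\le c_K[g]_p$ whenever $[g]_p<\infty$.*

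(ii) *There is a compactly supported $g$ with $\int g=0$, $[g]_p\le1$, $\|g\|_2\le1$ and $D^mg(0)\ge a_0-\varepsilon$.*

Since $\|f\|_2^2\le M$, we also have $\|D^mf\|\le C_W:=a_0\max(\Lambda,M^{1/2})$ on $W$.

We quote three facts about dependence. The first two are in Lemma 3.1 of Dehling and Philipp (1982). The third is due to Csáki and Fischer (1963); see also Bradley (2005).

**LEMMA 2.2.** *In* (i) *and* (ii), *let $\xi$ and $\eta$ be measurable with respect to two σ-fields whose α-coefficient is $\alpha$.*

(i) *If they take values in a separable Hilbert space, with norms at most $c_1$ and $c_2$, then $|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le10\alpha c_1c_2$.*

(ii) *If they are real, $1<q,q'\le\infty$ and $1/q+1/q'\le1$, then $|\mathrm{Cov}(\xi,\eta)|\le15\alpha^{1-1/q-1/q'}\|\xi\|_q\|\eta\|_{q'}$.*

(iii) *If the σ-fields $\mathscr A_j\vee\mathscr B_j$, $j=1,2,\dots$, are independent, then $\rho(\bigvee_j\mathscr A_j,\bigvee_j\mathscr B_j)=\sup_j\rho(\mathscr A_j,\mathscr B_j)$.*

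## 3. Density estimation in the $L^\infty$ norm: constants and optimality

We first construct an estimator and bound its risk (Theorem 3.3). We then show that neither its constant (Theorem 3.5) nor the threshold (Theorem 3.6) can be improved. Three cases are treated together, each with $s\ge2$ and with $\Gamma$ as in (1.1).

| Case | Class $\mathscr F$ | Exponent | $\gamma$ |
|---|---|---|---|
| β | $W_\beta(r,s)$ | $r>r_s$ | $1$ |
| α | $W_\alpha(r,s)$ | $r>r_s$ | $\Gamma$ |
| ρ | $W_\rho(r,s)$ | $r>0$ | $\Gamma$ |

Put $T=\lceil\log^2n\rceil$, $b'=\lfloor n/T^2\rfloor$ and $b=\lfloor n/T\rfloor-b'$. From $\{1,\dots,n\}$ take $T$ successive blocks $\mathcal I_1,\dots,\mathcal I_T$ of length $b$, each preceded by a gap of length $b'$. With $K$ from Lemma 2.1(i), let

$$h=h_n(\gamma),\qquad v=h^d,\qquad g_x=K\big((\cdot-x)/h\big),\qquad \sigma^2=M\|K\|_2^2\,v,$$

$$\lambda=\Big(\frac{2\gamma\log N}{n\sigma^2}\Big)^{1/2},\qquad z=\lambda^2b\sigma^2 .$$

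Then $Eg_x^2(X_1)\le\sigma^2$, and

$$z\to0,\qquad Tz\sim2\gamma\log N,\qquad h^{-d-m}\lambda\sigma^2=\|K\|_2\Lambda h^{p-m}.\tag{3.1}$$

Let $\psi$ be Catoni's function: it is odd, equal to $-\log(1-y+y^2/2)$ on $[0,1]$, and equal to $\log2$ on $[1,\infty)$. Let $H(y)=y^2/2$ for $|y|\le1$ and $H(y)=|y|-1/2$ otherwise. For all real $y$ and $Q\ge1$,

$$e^{\psi(y)}\le1+y+H(y),\qquad e^{Q\psi(y)}\le1+Qy+C_QH(y).\tag{3.2}$$

The first inequality is an identity for $y\le0$ and is clear for $y\ge1$. On $[0,1]$ it follows from $(1-y+y^2/2)(1+y+y^2/2)\ge1$. The second holds because $\psi$ is bounded and $\psi(y)=y+O(y^2)$.

For $x$ in the grid $G=(h/\lceil\log n\rceil)Z^d$, let $\hat\mu(x)$ be the midpoint of the interval of solutions $\mu$ of

$$\sum_{i=1}^T\psi\Big(\lambda\sum_{t\in\mathcal I_i}\{g_x(X_t)-\mu\}\Big)=0.$$

Given $y\in R^d$, round it down to $x\in G$. Interpolate the values of $h^{-d-m}\hat\mu$ at the nodes $x+h\{0,\dots,\ell\}^d$ by a polynomial of degree at most $\ell$ in each variable. The value of this polynomial at $y$, truncated to $[-C_W,C_W]$, is our estimator $\hat D_n(y)$.

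Write $S_i(x)=\sum_{t\in\mathcal I_i}\{g_x(X_t)-Eg_x(X_t)\}$. For small $r$ its variance may far exceed the iid value. The first lemma, proved in the Appendix, shows that $H$ is insensitive to the excess.

**LEMMA 3.1.** *In each of the three cases, for fixed $u>0$ and uniformly in $x$ and over $\mathscr F$,*

$$EH(\pm\lambda S_i(x)-uz)\le\tfrac12\lambda^2b\,Eg_x^2(X_1)+o(z).$$

The second lemma takes the place of the union bound.

**LEMMA 3.2.** *For $x$ in a countable set, let $Z_i(x)$ be a function of the $i$th block with $Z_i(x)\le Q$ and $Ee^{Z_i(x)}\le1$, where $Q\ge1$. For an interval $I\subset\{1,\dots,T\}$ put $B_I(y)=\{x:\sum_{i\in I}Z_i(x)\ge y\}$, and let $B(y)=B_{\{1,\dots,T\}}(y)$. Fix $y>0$, an integer $l\ge1$, a positive number $\bar\alpha\ge\alpha(b')$, and a positive number $N_0\ge\max_IE|B_I(y)|$. Set*

$$\delta_j=e^{-2^jy}+20e^QT\bar\alpha,\qquad \Delta=N_0\delta_0\delta_1\cdots\delta_{l-1}.$$

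(i) *$P(x\in B_I(y))\le e^{-y}+10e^QT\bar\alpha$ for all $x$ and $I$.*

(ii) *$P\{B(2^l(y+Q))\ne\emptyset\}\le(3T)^{l+1}\Delta^{1/(l+1)}$.*

(iii) *If $\rho(b')\le\bar\alpha$, the probability in* (ii) *is at most $T^l\Delta$.*

**PROOF.** (i) Start with the value $e^{-y}$ and run through $i\in I$, putting $V_i=V_{i-1}e^{Z_i(x)}$ if $V_{i-1}<1$ and $V_i=V_{i-1}$ otherwise. By Lemma 2.2(i) and $Ee^{Z_i(x)}\le 1$,

$$EV_i-EV_{i-1}=E\big[V_{i-1}1\{V_{i-1}<1\}(e^{Z_i(x)}-1)\big]\le10e^Q\bar\alpha .$$

If $x\in B_I(y)$, the last $V_i$ is at least 1. Markov's inequality gives (i).

(ii) Let $y_0=y$ and $y_{j+1}=2y_j+Q$, so that $2^jy\le y_j\le2^j(y+Q)$. Suppose that $x\in B_I(y_{j+1})$. The shortest initial segment $I'$ of $I$ with sum at least $y_j$ has sum less than $y_j+Q$. The remaining segment $I''$ therefore has sum at least $y_j$. Hence

$$B_I(y_{j+1})\subset\bigcup\big(B_{I'}(y_j)\cap B_{I''}(y_j)\big),\tag{3.3}$$

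where the union is over the fewer than $T$ ways of cutting $I$ in two.

For $D>0$ let $R_0=DN_0$ and $R_{j+1}=DT\delta_jR_j$. We claim that

$$P(|B_I(y_j)|>R_j)\le(3T)^j/D\quad\text{for all }I.\tag{3.4}$$

For $j=0$ this is Markov's inequality. Assume it for $j$ and fix a cut. Let $\xi'$ be the indicator vector of $B_{I'}(y_j)$ if this set has at most $R_j$ elements, and zero otherwise. Define $\xi''$ from $I''$ in the same way. These vectors have $\ell^1$ norm at most $R_j$ and $\ell^2$ norm at most $R_j^{1/2}$. By Lemma 2.2(i), and part (i) at level $y_j$,

$$E\langle\xi',\xi''\rangle\le R_j(e^{-y_j}+10e^QT\bar\alpha)+10\bar\alpha R_j\le\delta_jR_j .$$

Outside an event of probability $2T(3T)^j/D$, none of the sets $B_{I'}(y_j)$, $B_{I''}(y_j)$ has more than $R_j$ elements. In that case $|B_I(y_{j+1})|$ is at most the sum of $\langle\xi',\xi''\rangle$ over the cuts. This sum exceeds $R_{j+1}$ with probability at most $1/D$, which proves (3.4) for $j+1$.

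Now take $1/D=3T\Delta^{1/(l+1)}$. Then $R_l=D^{l+1}T^l\Delta<1$, and (ii) follows.

(iii) For a given cut, let $P'_x$ and $P''_x$ be the probabilities that $x$ lies in $B_{I'}(y_j)$ and in $B_{I''}(y_j)$. It lies in both with probability at most $P'_xP''_x+\bar\alpha(P'_xP''_x)^{1/2}$. Sum over $x$, and use (i), the Cauchy–Schwarz inequality and (3.3). This gives

$$\max_IE|B_I(y_{j+1})|\le T\delta_j\max_IE|B_I(y_j)|.$$

Hence $E|B(y_l)|\le T^l\Delta$. □

**THEOREM 3.3.** *In each of the three cases and for every $\varepsilon>0$, the kernel $K$ can be chosen so that, for some $c>0$ and all large $n$,*

(a) $\sup_{\mathscr F}P\{\|\hat D_n-D^mf\|>(1+\varepsilon)e_n(\gamma)\}\le n^{-c}$;

(b) $\sup_{\mathscr F}E\|\hat D_n-D^mf\|\le(1+\varepsilon)e_n(\gamma)$.

**PROOF.** Fix $u>1$. Call $x\in G$ *$u$-bad* if $|\hat\mu(x)-Eg_x(X_1)|>u\lambda\sigma^2$. Since $\psi$ is odd, it suffices to treat upward deviations. Put

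$$Z_i(x)=\psi(\lambda S_i(x)-uz)+uz/2 .$$

As $\psi$ is nondecreasing, an upward deviation implies

$$\sum_{i=1}^TZ_i(x)\ge uTz/2=(u\gamma+o(1))\log N.\tag{3.5}$$

For large $n$ we have $Z_i(x)\le1$. By (3.2) and Lemma 3.1, also

$$Ee^{Z_i(x)}\le\exp\{-uz/2+z/2+o(z)\}\le1.$$

Let $P_x$ be the probability that $X_1$ falls in the support of $g_x$. Each point of $R^d$ lies in at most $C\log^dn$ of these supports, so $\sum_xP_x\le C\log^dn$. Call $x$ *heavy* if $P_x>v/\log n$ and *light* otherwise. There are at most $N^{1+o(1)}$ heavy points. We use Lemma 3.2 with $\bar\alpha=A_0(b')^{-r}=N^{-\kappa+o(1)}$.

*A rough bound.* Suppose that $P_x\le1/n$ and that the support of $g_x$ contains no observation. Then $|\lambda S_i(x)|\le C\lambda b/n=o(z)$, because $nv\to\infty$. Hence $Z_i(x)<0$ for all $i$. At most $Cn\log^dn$ grid points are not of this kind, so $N_0=n^2$ is always admissible.

With this $N_0$ and $y=\kappa\log N$, we have $\Delta\le n^{2-lr+o(1)}$ for any fixed $Q$. We can therefore fix $l=l_0$ so that

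$$P\{B(2^{l_0}(\kappa\log N+Q))\ne\emptyset\}=O(n^{-c}h^p).\tag{3.6}$$

In Case ρ this follows from Lemma 3.2(iii). In the other cases it follows from Lemma 3.2(ii), since $(2-lr)/(l+1)\to-r$ and $r>r_s>p/(2p+d)$.

Put $u_0=2^{l_0}\kappa+2$. By (3.5) and (3.6) with $Q=1$, a $u_0$-bad point exists with probability $O(n^{-c}h^p)$.

*Light points.* Here $Eg_x^2(X_1)=o(v)$. By Lemma 3.1 and the second inequality in (3.2), $Ee^{QZ_i(x)}\le1$ for any fixed $Q$ and large $n$. Apply (3.6) to the variables $QZ_i(x)$ with $Q=u_0$. By (3.5), for every $u>1$ a light $u$-bad point exists with probability $O(n^{-c}h^p)$.

*Heavy points, Case β.* The joint law of the blocks is within total variation distance $T\beta(b')$ of the law of independent blocks, as in Lemma 3.1 of Yu (1993). By (3.5) and Markov's inequality, a heavy $u$-bad point exists with probability at most $N^{1-u+o(1)}+T\beta(b')\le n^{-c}$.

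*Heavy points, Cases α and ρ.* Replace $\kappa$ by $\min(\kappa,1)$. This does not change $\Gamma$, and $\bar\alpha\le N^{-\kappa+o(1)}$ still holds. Let $l=\lfloor1/\kappa\rfloor$ and $k=l-1$. Then $\kappa\le1-k\kappa<2\kappa$, so we can choose $\omega$ with

$$(1-k\kappa)/2<\omega<\kappa,\qquad 2^l\omega<u\Gamma .$$

Take $y=\omega\log N$ and $Q=1$. Since $\omega<\kappa<2\omega$, we have $\delta_0\le N^{-\omega+o(1)}$ and $\delta_j\le N^{-\kappa+o(1)}$ for $j\ge1$. By Lemma 3.2(i) we may take $N_0=N^{1-\omega+o(1)}$. Thus

$$\Delta\le N^{1-2\omega-k\kappa+o(1)}\le n^{-c}.$$

By (3.5) and Lemma 3.2(ii), a heavy $u$-bad point again exists with probability at most $n^{-c}$.

*Conclusion.* Lemma 2.1(i), applied to $f(x+h\,\cdot)$, gives

$$|h^{-d-m}Eg_x(X_1)-D^mf(x)|\le c_K\Lambda h^{p-m}.$$

So if no point is $u$-bad, (3.1) bounds the error on $G$ by $(c_K+u\|K\|_2)\Lambda h^{p-m}$.

In the interpolation at $y$ we have $|y-x|=o(h)$. The weight of the node $x$ is therefore $1+o(1)$, and the other weights are $o(1)$. The Taylor polynomial of $D^mf$ at $x$ of degree $\ell-m$ is reproduced exactly. Its remainder is zero at $x$, is $O(h^{p-m})$ at the other nodes, and is $o(h^{p-m})$ at $y$. Truncation does not increase the error. Hence, if no point is $u$-bad,

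$$\|\hat D_n-D^mf\|\le(c_K+u\|K\|_2+o(1))\Lambda h^{p-m}.$$

Taking $u$ close to 1 and $c_K+\|K\|_2$ close to $a_0$ proves (a).

The error is always at most $2C_W$, and it is $O(h^{p-m})$ unless a $u_0$-bad point exists. The exceptional event in (a) thus contributes $O(n^{-c}h^{p-m})$ to the expectation. Part (b) follows from (a) with $\varepsilon/2$. □

We turn to the lower bound. Its building block is a hidden Markov chain in which each state is masked by a more frequent one.

Fix an integer $k\ge0$ and $\eta\in(0,1)$. Let $q$ be a density and $\phi$ a function with $\int\phi q=0$ and $I:=\frac12\int\phi^2q>0$. Let $0<\delta<1/2$. Define a probability vector $\pi$ and numbers $\tau_a$ by

$$\pi_a\propto\delta^a,\qquad\tau_a=(2^{-a}-4^{-a}+\eta)I,\qquad a=0,\dots,k.\tag{3.7}$$

Consider the Markov chain $(Y_i)$ which, from state $a$, is *redrawn* with probability $\tau_a$ and otherwise stays at $a$. A redrawn state equals $a'$ with probability proportional to $\pi_{a'}\tau_{a'}$. The chain is reversible with respect to $\pi$, and we take it to be stationary. Given the chain, let the $\xi_i$ be independent with densities $q_{Y_i}$, where $q_a=(1+2^{-a}\phi)q$.

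**LEMMA 3.4.** *If $\sup|\phi|$ is small enough in terms of $k$ and $\eta$, then the sequence $(\xi_i)$ satisfies $\rho(l)\le C\delta(1-\eta I)^l$ for all $l\ge1$, with $C=C(k,\eta)$.*

**PROOF.** Let $L\ge1$ be the number of observations $\xi_1,\xi_2,\dots$ emitted before the first redrawing after time 1. Let $P_a$ be the law of $(L,\xi_1,\xi_2,\dots)$ given $Y_1=a$. The law of what follows the redrawing does not depend on $a$. Thus for $a\ge1$, with $1+\chi_a=\int q_a^2/q_{a-1}$,

$$\int\Big(\frac{dP_a}{dP_{a-1}}\Big)^2dP_{a-1}=\frac{\tau_a^2(1+\chi_a)}{\tau_{a-1}}\sum_{j\ge0}\Big[\frac{(1-\tau_a)^2(1+\chi_a)}{1-\tau_{a-1}}\Big]^j.\tag{3.8}$$

As $\sup|\phi|\to0$ we have $I\to0$ and $\chi_a=(2\cdot4^{-a}+o(1))I$. By (3.7), $2\tau_a-\tau_{a-1}=(2\cdot4^{-a}+\eta)I$. The bracket is therefore $1-(\eta+o(1))I$. Since $\eta I\le\tau_a\le2I$ for all $a$, the expression (3.8) is bounded by a constant.

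Let $V$ be a centered square integrable function of $\xi_1,\xi_2,\dots$, and put $V_a=E(V|Y_1=a)$. By (3.8) and the Cauchy–Schwarz inequality, $V_a^2\le CE(V^2|Y_1=a-1)$ for $a\ge1$. Since $\pi_a=\delta\pi_{a-1}$,

$$\sum_{a\ge1}\pi_aV_a^2\le C\delta\,EV^2 .$$

The term $\pi_0V_0^2$ obeys the same bound, because $\pi_0V_0=-\sum_{a\ge1}\pi_aV_a$ and $\pi_0\ge1/2$. Hence $\|E(V|Y_1)\|_2^2\le C\delta\,EV^2$. By reversibility, the same holds for a centered function of $\xi_0,\xi_{-1},\dots$ conditioned on $Y_0$.

The transition operator $\mathsf P$ is the sum of a nonnegative diagonal operator and a nonnegative definite operator of rank one on $L^2(\pi)$. For a centered vector $w$,

$$\langle w,(1-\mathsf P)w\rangle_\pi=\min_c\sum_a\pi_a\tau_a(w_a-c)^2\ge\eta I\,\langle w,w\rangle_\pi .$$

So $\mathsf P$ has norm at most $1-\eta I$ on centered vectors.

Finally, let $U$ and $V$ be centered functions of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge l}$. By the Markov property,

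$$|EUV|=|E[E(U|Y_0)E(V|Y_l)]|\le C\delta(1-\eta I)^l\|U\|_2\|V\|_2 .\qquad\square$$

**THEOREM 3.5.** *In each of the three cases,*

$$\inf_{\hat D}\sup_{\mathscr F}E\|\hat D-D^mf\|=(1+o(1))\,a_0\Lambda\Big(\frac{2dM\gamma}{(2p+d)\Lambda^2}\cdot\frac{\log n}{n}\Big)^{(p-m)/(2p+d)},$$

*where the infimum is over all estimators based on $X_1,\dots,X_n$. Moreover, for every $\varepsilon>0$,*

$$\inf_{\hat D}\sup_{\mathscr F}P\{\|\hat D-D^mf\|\ge(1-\varepsilon)e_n(\gamma)\}\to1.\tag{3.9}$$

**PROOF.** In view of Theorem 3.3, only (3.9) needs proof. Choose $k$ with $\gamma=2^k(1-k\kappa)$, taking $k=0$ in Case β. Fix $0<\gamma'<\gamma$, and now let $h=h_n(\gamma')$.

*The densities.* Let $f_0(x)=\vartheta^df_*(\vartheta x)$ with $\vartheta<1$. Then $[f_0]_p<\Lambda$ and $f_0\le M_0:=\vartheta^dM$, with equality on a cube $C_*$. Take $\vartheta$ so close to 1 that $\gamma'M/M_0<\gamma$.

Let $g$ be as in Lemma 2.1(ii), with accuracy $\varepsilon'<a_0$. Take $R$ so large that $g$ is supported in $[-R/2,R/2]^d$ and $2\|D^\nu g\|\le R^{p-\ell}$ for $|\nu|=\ell$. In the middle half of $C_*$ place $J\asymp h^{-d}$ disjoint cubes $C_j$, with side $2Rh$ and centers $x_j$. Set

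$$\varphi_j(x)=\Lambda h^pg((x-x_j)/h).$$

For large $n$, every function $f_0+\sum c_j\varphi_j$ with $|c_j|\le1$ belongs to $W$. It is clearly a density bounded by $M$. The supports of the $\varphi_j$ are at least $Rh$ apart, so $[\sum c_j\varphi_j]_p\le\Lambda$. This gives the Hölder condition for two points of $C_*$, and the condition is immediate for two points outside the supports. If one point is in a support and the other is outside $C_*$, their distance is bounded below. The bumps then add only $O(h^{p-\ell})$ to a quotient that is at most $[f_0]_p<\Lambda$.

Each $C_j$ has mass $w=M_0(2Rh)^d$. Let $q^j$ be the uniform density on $C_j$. By (2.2), the number $I=\frac12\int(\varphi_j/M_0)^2q^j$ satisfies

$$nwI=\gamma''\log N,\qquad 0<\gamma'':=\gamma'\|g\|_2^2M/M_0<\gamma.\tag{3.10}$$

*The sequences.* Fix $\theta\in\{-1,1\}^J$. Let $\xi^1,\dots,\xi^J$ be sequences as in Lemma 3.4, with

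$$q=q^j,\qquad\phi=\theta_j\varphi_j/M_0,\qquad\delta=n^{-r}/\log n.$$

Let $\xi^0$ be iid from $f_0$ conditioned on $C_0:=R^d\setminus\bigcup_{j\ge1} C_j$. Let $(U_t)_{t\in Z}$ be iid labels in $\{0,\dots,J\}$ with $P(U_t=j)=\int_{C_j}f_0$. All these sequences are independent. Number the times with label $j$ consecutively by the integers, giving the number 1 to the first positive one. Put $X_t=\xi_i^j$ if $t$ has label $j$ and number $i$.

Since each $\xi^j$ is stationary, so is $\mathbf X$. Its marginal density is

$$f_\theta=f_0+\bar c\sum_j\theta_j\varphi_j\in W,\qquad\bar c=\sum_a\pi_a2^{-a}\to1 .$$

Given the labels and the hidden chains, the $X_t$ are independent, and one with label $j$ has density at most $M1_{C_j}/P(U_1=j)$. Hence, for every $i$, the joint densities of order $i$ are bounded by $M^i$.

*Mixing.* If $k=0$, then $\mathbf X$ is iid. For $k\ge1$, consider centered square integrable functions of $(X_t)_{t\le0}$ and of $(X_t)_{t>l}$. Condition on $U_1,\dots,U_l$, and let $n_j$ be the number of these labels that equal $j$. By the stationarity of the $\xi^j$, the conditioning changes the law of neither function.

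The first function depends only on $(U_t)_{t\le0}$ and on the $\xi_i^j$ with $i\le0$. The second depends only on $(U_t)_{t>l}$ and on the $\xi_i^j$ with $i>n_j$. Lemmas 2.2(iii) and 3.4 bound their conditional correlation by $C\delta\max_{j\ge1}(1-\eta I)^{n_j}$. Since $E(1-\eta I)^{n_j}=(1-\eta wI)^l$, averaging and (3.10) give

$$\rho(l+1)\le C\delta\min\{1,JN^{-\eta\gamma''l/n}\}\le C\delta e^{-l/n},\qquad l\ge0.$$

For the last step, use $J\le N$ and consider separately $l\le2n/(\eta\gamma'')$ and larger $l$. Thus $\sup_l l^r\rho(l)\le C/\log n$. For large $n$ and all $\theta$, therefore, $\mathbf X\in\mathscr F$.

*Testing.* Give $\theta$ the uniform prior. For an estimator $\hat D$, let $\hat\theta_j\in\{-1,1\}$ be the sign of $\hat D(x_j)-D^mf_0(x_j)$. If $\hat\theta\ne\theta$, then

$$\|\hat D-D^mf_\theta\|\ge\bar c\,(a_0-\varepsilon')\Lambda h^{p-m}.\tag{3.11}$$

Let $\Omega(i)=\int\min(dP_+^i,dP_-^i)$, where $P_\pm^i$ is the law of $(\xi_1^j,\dots,\xi_i^j)$ when $\theta_j=\pm1$. This quantity does not depend on $j$ and is nonincreasing in $i$. Let $n_j$ now count the labels equal to $j$ among $U_1,\dots,U_n$. Given the labels, the $J$ testing problems are independent, and so

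$$P(\hat\theta=\theta\,|\,U_1,\dots,U_n)\le\prod_{j=1}^J\big(1-\tfrac12\Omega(n_j)\big).\tag{3.12}$$

Since $nw$ grows like a power of $n$, Chernoff's bound shows that $\max_{j\ge1}n_j\le\bar n:=\lfloor(1+\eta)nw\rfloor$ with probability tending to 1.

To bound $\Omega(\bar n)$ from below, keep only the event that the hidden chain starts at $k$ and is not redrawn during these $\bar n$ steps. Its probability is at least $\pi_k(1-\tau_k)^{\bar n}$, and $\pi_k=N^{-k\kappa+o(1)}$. On this event the observations are iid with density $(1\pm2^{-k}\varphi_j/M_0)q^j$.

Under iid sampling from $q^j$, the logarithm of either likelihood ratio has mean $-(4^{-k}+o(1))\bar nI$ and variance $O(\bar nI)=O(\log N)$. By Chebyshev's inequality, both ratios exceed $N^{-\eta}\exp(-4^{-k}\bar nI)$ with probability at least $1/2$. Therefore

$$\Omega(\bar n)\ge\tfrac12\pi_k(1-\tau_k)^{\bar n}N^{-\eta}e^{-4^{-k}\bar nI}=N^{-k\kappa-(1+\eta)(2^{-k}+\eta)\gamma''-\eta+o(1)}.$$

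Since $\gamma''<2^k(1-k\kappa)$, the exponent exceeds $-1$ if $\eta$ was chosen small enough. As $J=N^{1-o(1)}$, we get $J\Omega(\bar n)\to\infty$. By (3.12), the bound (3.11) then holds with probability tending to 1, uniformly in $\hat D$. Taking $\gamma'$ close to $\gamma$ and $\varepsilon'$ small proves (3.9). □

Below the threshold the rate itself is lost, already under β-mixing. The proof is in the Appendix.

**THEOREM 3.6.** *Let $s\ge1$ and $0<r<r_s$. Put $\zeta=\min\{sd,sp/(s-1)\}$, with $\zeta=d$ if $s=1$, and put $d'=\zeta(1/r-1+2/s)$. Then $d'>d$, and for some $c>0$ and all large $n$,*

$$\inf_{\hat D}\sup_{W_\beta(r,s)}P\big\{\|\hat D-D^mf\|\ge c\,n^{-(p-m)/(2p+d')}\big\}\ge\tfrac14 .$$

*Remarks on Theorems 3.3, 3.5 and 3.6.*

**REMARK 1.** Since $e_{\lfloor\Gamma n\rfloor}(\Gamma)\sim e_n(1)$, the number $\Gamma$ is the factor by which the sample must grow to make up for the dependence. It equals 1 for $\kappa\ge1/2$, and $2^k(1-k\kappa)$ for $1/(k+2)\le\kappa\le1/(k+1)$. Under α-mixing the iid risk is therefore retained above the exponent $\max\{r_s,\,d/(4p+2d)\}$ and lost below it. As usual in minimax theory, the least favorable sequences depend on $n$.

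**REMARK 2.** For $s=1$ there is no restriction on joint densities, and Theorem 3.6 gives $d'=d+d/r$ for every $r$. So the iid rate asserted in Theorem 3.4(ii) of Yu (1993) cannot hold uniformly over the classes defined there. The difficulty lies in Lemma A2(i) of that paper, whose proof needs $h_n^{-d/t}\sum_i\alpha^{1/t}(i)$ to be bounded but checks this with the opposite sign in the exponent of $h_n$. A corresponding inflation appears in the variance bound of Johannes and Subba Rao (2007, Proposition 3.1). With $s=2$, Theorem 3.3 restores Yu's rate, under α-mixing and without her condition $2p>d$.

**REMARK 3.** An almost sure version follows from Theorem 3.3(a). Recompute the estimator only at the sample sizes $\lceil(1+\varepsilon)^i\rceil$. By the Borel–Cantelli lemma, its error divided by $e_n(\gamma)$ then has upper limit at most $(1+\varepsilon)^2$ almost surely.

**EXAMPLE** (Lipschitz densities). Let $p=1$, $m=0$, $d=10$ and $s=2$, so that $r_2=1/5$. For $r<1/5$ the iid rate is unattainable under both α- and β-mixing. For $r\ge5/12$ both classes have the iid constant. In between, only the β-mixing class has it. At $r=1/4$ we have $\kappa=3/10$ and $\Gamma=8/5$, so α-mixing data require asymptotically 60 percent more observations than β-mixing data with the same bound on the coefficients.

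## 4. A nonstationary case: the Gibbs sampler

The two-variable Gibbs sampler draws $Y_t$ from a conditional density $g(\cdot|X_t)$ and then $X_{t+1}$ from $f(\cdot|Y_t)$. It is usually not started from the equilibrium density $f$ of $(X_t)$. Yu (1993) studied the estimation of $f$ from a single run under geometric mixing and geometric convergence to equilibrium. When $f(x|y)$ is bounded, much less is needed, and the iid constant is attained.

**THEOREM 4.1.** *Suppose that $f\in W$, that $f(x|y)$ is bounded, and that the stationary version of $(X_t)$ has $\beta(k)=O(k^{-r})$ for some $r>p/(p+d)$. Start the sampler from any distribution for which the law of $X_t$ converges to $f$ in total variation. Then for every $\varepsilon>0$, the estimator of Theorem 3.3 with $\gamma=1$ satisfies*

$$P\{\|\hat D_n-D^mf\|>(1+\varepsilon)e_n(1)\}\to0 .$$

**PROOF.** The transition density of $(X_t)$ is bounded by $\sup f(x|y)$. The stationary version thus satisfies the joint density condition of every order, for a suitable $M_1$. Choose $s\ge2$ with $r_s<r$, and apply Theorem 3.3(a) to this version.

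The estimator does not use the first $b'$ observations. As in Lemma 4.1 of Yu (1993), the Markov property bounds the total variation distance between the two laws of $(X_t)_{t>b'}$ by that between the law of $X_{b'+1}$ and $f$. This distance tends to 0. □

## APPENDIX

It remains to prove Lemma 2.1, Lemma 3.1 and Theorem 3.6.

**PROOF OF LEMMA 2.1.** Enumerate as $u_1,u_2,\dots$ the normalized tensor Legendre polynomials on the unit cubes of the integer lattice, each extended by zero. Put

$$|g|_J=\max\Big\{[g]_p,\ \Big(\sum_{i\le J}\langle g,u_i\rangle^2\Big)^{1/2}\Big\}.$$

Take $J$ so large that $u_1,\dots,u_J$ include those of degree at most $\ell$ on $[0,1]^d$. If $|g|_J\le1$, then $g$ differs from its Taylor polynomial at 0 by at most $C|x|^p$. That polynomial therefore has bounded coefficients. So the derivatives of such $g$, up to order $\ell$, are locally uniformly bounded and equicontinuous. In particular,

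$$0<a_0\le a_J:=\sup\{D^mg(0):|g|_J\le1\}<\infty.$$

By the Arzelà–Ascoli theorem, near maximizers for $a_J$ have a limit point $g$ as $J\to\infty$. It satisfies $[g]_p\le1$, and $\|g\|_2\le1$ by Parseval's identity on each cube. Hence $a_J\to a_0$.

(i) Equip pairs $(g,y)$, where $y\in R^J$, with the seminorm $\max([g]_p,|y|)$. On the subspace where $y_i=\langle g,u_i\rangle$ for all $i\le J$, the functional $D^mg(0)$ has norm $a_J$. By the Hahn–Banach theorem it extends to a functional $\Phi(g)+\sum k_iy_i$, with $|\Phi(g)|\le c_K[g]_p$ and $c_K+|k|\le a_J$. Take $K=\sum k_iu_i$ with $J$ large. Testing on polynomials shows that $K\ne0$.

(ii) Start with a near maximizer $g$ for $a_0$. The bounds above, applied to its translates, show that its derivatives up to order $\ell$ are bounded on $R^d$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near 0. By Leibniz's rule, $g_R=g\chi(\cdot/R)$ has $[g_R]_p\le1+o(1)$ as $R\to\infty$. Also $\|g_R\|_2\le1$ and $D^mg_R(0)=D^mg(0)$.

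Fix a large $R$ and subtract $S^{-d}\chi(\cdot/S)\int g_R/\int\chi$, which makes the integral zero. As $S\to\infty$, this changes the seminorm, the $L^2$ norm and the derivative at 0 by $o(1)$. Dividing by a number close to 1 completes the proof. □

**PROOF OF LEMMA 3.1.** Let $g=\pm g_x$, and let $\Sigma_L$ be a centered sum of $L$ consecutive terms $g(X_t)$. The function $g$ is bounded and its support has volume $O(v)$. By the joint density condition, the $s$th moment of the number of visits to the support in $L$ steps is at most $C\sum_{j=1}^s(Lv)^j$. Hence

$$\|\Sigma_L\|_s\le C\{Lv+(Lv)^{1/s}\}.\tag{A1}$$

Likewise, two distinct terms have covariance $O(v^2)$.

*The variance.* Let $k_0=\lceil1/(v\log n)\rceil$ and $L\le n$. At each level $k=2^ik_0$, cut $\{1,\dots,L\}$ into successive intervals of length $k$, the last one possibly shorter. Call two intervals of the same level neighbors if they are equal or adjacent.

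A pair of indices either lies in neighbors at level $k_0$, or there is exactly one level at which it lies in two intervals that are not neighbors but whose parents are. Such intervals are at least $k$ apart. There are $O(L/k)$ such pairs of intervals at level $k$, and none if $k\ge L$. Let $c_k$ bound the absolute covariance of the sums over such a pair. Since $k_0v^2=o(v)$,

$$L^{-1}E\Sigma_L^2\le Eg^2(X_1)+o(v)+C\sum_{k=2^ik_0<L}c_k/k.\tag{A2}$$

In Case ρ, let $\Theta=\max_{L\le n}L^{-1}E\Sigma_L^2$. Then $c_k\le A_0k^{1-r}\Theta$, and (A2) gives $\Theta\le Eg^2(X_1)+o(v)+Ck_0^{-r}\Theta$. Therefore

$$E\Sigma_L^2\le L\{Eg^2(X_1)+o(v)\}\tag{A3}$$

uniformly in $L\le n$.

In Cases α and β, Lemma 2.2(ii), (A1) and $kv\ge1/\log n$ give

$$c_k/k\le C(\log n)^2\min\{k^{1-r},\,k^{1-r+2r/s}v^2\}.\tag{A4}$$

Suppose that $r>s/(s-1)$. Use the first term of the minimum for $k\ge v^{-s/r}$, and the second for smaller $k$. This bounds the minimum by $\max\{v^2,v^{s(1-1/r)}\}\le vn^{-c}$. There are $O(\log n)$ levels, so (A3) again holds for all $L\le n$.

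Whenever (A3) holds for $L=b$, the lemma follows from $H(y)\le y^2/2$ and $z^2=o(z)$.

*The remaining case, $r_s<r\le s/(s-1)$.* Here (2.1) gives

$$\varrho:=\frac{r(1-1/s)}{r+1}>\frac p{2p+d},$$

so that $n^{1-2\varrho}v\le n^{-c}$. For $L_0=n^{1/(r+1)}$ we have $L_0^{1-r+2r/s}=n^{1-2\varrho}$ and $L_0^{-r(1-1/s)}=n^{-\varrho}$. Take $L=\lceil n^\eta L_0\rceil$ with $\eta>0$ small. Then $L\le b$, and

$$L^{1-r+2r/s}v\le n^{-c},\qquad(nv)^{1/2}L^{-r(1-1/s)}\le n^{-c},\qquad nL^{-1-r}\le n^{-c}.\tag{A5}$$

The exponent $1-r+2r/s$ is positive. By (A4) and the first inequality in (A5), the bound (A3) holds for all lengths up to $L$.

Cut the block into at most $2b/L$ pieces of length $L$, the last one possibly shorter. Let $V_1,V_2,\dots$ be their centered sums, and put $F_j=-uz+\lambda(V_1+\dots+V_j)$. The derivative $H'$ is bounded by 1 and is 1-Lipschitz, so

$$H(F_j)\le H(F_{j-1})+\lambda H'(F_{j-1})V_j+\lambda^2V_j^2/2.\tag{A6}$$

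For $j=1$ the middle term has mean zero. For $j\ge2$, let $V'$ be the sum of the last $L'=\lceil L/\log n\rceil$ terms of $V_{j-1}$. Comparing $H'(F_{j-1})$ with $H'(F_{j-1}-\lambda V')$ and using Lemma 2.2(ii), we find

$$EH'(F_{j-1})V_j\le\lambda\|V'\|_2\|V_j\|_2+C\alpha(L')^{1-1/s}\|V_j\|_s .$$

The first term is $o(\lambda Lv)$ by (A3). By (A1) and $\lambda\ge c(nv)^{-1/2}$, the second term divided by $\lambda Lv$ is at most

$$C(\log n)^r\big\{(nv)^{1/2}L^{-r(1-1/s)}+(nL^{-1-r})^{1-1/s}(nv)^{1/s-1/2}\big\}.$$

This tends to 0 by (A5), since $s\ge2$. Taking expectations in (A6), summing over $j$ and using (A3), we bound the expectation in the lemma by

$$\tfrac12u^2z^2+\tfrac12\lambda^2b\,Eg^2(X_1)+o(\lambda^2bv).$$

As $\lambda^2bv\asymp z$ and $z\to0$, the proof is complete. □

**PROOF OF THEOREM 3.6.** By (2.1), $1/r_s=1-2/s+d/\zeta$, so $r<r_s$ is equivalent to $d'>d$. With $c_0>0$ small, put

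$$h=n^{-1/(2p+d')},\quad L=h^{-\zeta/r},\quad\pi=c_0h^\zeta,\quad w=h^{d-\zeta/s},\quad\delta=\tfrac12h^{p-\zeta(1-1/s)}.$$

The definition of $\zeta$ gives $w\le1$ and $\delta\le1/2$.

Take $f_0$, $M_0$ and $C_*$ as in the proof of Theorem 3.5. Let $\phi$ be a smooth, compactly supported density, and let $\phi_\pm=h^{-d}\phi((\cdot-x_\pm)/h)$ have disjoint supports in $C_*$. Define

$$q_\pm=(1-w)f_0+w\phi_\pm,\qquad q_0=\frac{f_0-\pi(q_++q_-)/2}{1-\pi}.$$

Since $\pi wh^{-d}\le c_0$, these are densities when $c_0$ is small.

For $\theta=\pm1$, let $\nu_\theta$ give the states $0,+,-$ the masses $1-\pi$, $\pi(1+\theta\delta)/2$ and $\pi(1-\theta\delta)/2$. Let $(Y_t)$ be the stationary chain that is redrawn from $\nu_\theta$ with probability $1/L$ at each step, and otherwise does not move. Given the chain, let the $X_t$ be independent with densities $q_{Y_t}$.

For small $c_0$ and large $n$, this sequence is in $W_\beta(r,s)$. Its marginal density is

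$$f_\theta=f_0+\tfrac14\theta c_0h^{p+d}(\phi_+-\phi_-)\in W.$$

By Hölder's inequality, its joint densities of order $j\le s$ are at most

$$E\|q_{Y_0}\|^j\le\{M_0/(1-\pi)\}^j+\pi(M+Ch^{-\zeta/s})^j\le M^j.$$

Its β-coefficients are at most those of the chain, so that

$$\beta(k)\le2\pi e^{-k/L}=2c_0L^{-r}e^{-k/L}\le A_0k^{-r}.$$

The law of the redrawing times and the densities $q_0,q_\pm$ do not depend on $\theta$. The Kullback–Leibler divergence between the two laws of the sample is therefore at most

$$(1+n/L)\,\mathrm{KL}(\nu_1,\nu_{-1})\le4\pi\delta^2(1+n/L)\le c_0+c_0nh^{2p+d'}=2c_0 .$$

On the other hand, $\|D^mf_1-D^mf_{-1}\|\ge ch^{p-m}$. By Pinsker's inequality, for small $c_0$ every estimator errs by at least half this distance with probability at least $1/4$ under one of the two laws. □
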